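# On the oracle properties of the adaptive generalized fused lasso: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized fused lasso uses a graph to indicate which regression coefficients are expected to be equal. Viallon et al. (2014) showed that its adaptive version has the oracle properties in generalized linear models of fixed dimension, whatever the graph. Their proof combines epi-convergence with a study of connected sets of vertices on which the estimate is extreme. We give a short, self-contained proof under the same assumptions. After a standard convexity bound, every conclusion is read from one linearized optimality equation. Expanding the penalty subgradient in two ways gives an inequality that recovers all zeros and all fusions at once, and multiplying the equation by a fixed matrix gives the limiting distribution.

**Keywords** Fused lasso · Generalized linear models · Oracle properties · Model selection

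## 1 Introduction

In many regression problems the covariates come with a network, and neighbors in this network are expected to act similarly on the response. The fused lasso (Tibshirani et al. 2005) exploits such information along a chain, and the generalized fused lasso (Höfling et al. 2010) does so on any graph. With the adaptive weights of Zou (2006), one hopes for the oracle properties: null coefficients and equal neighbors are identified with probability tending to one, and the remaining parameters are estimated as precisely as if this structure were known.

Results of this kind were obtained for categorical predictors (Bondell and Reich 2009; Gertheiss and Tutz 2010; Oelker et al. 2014) and for penalties on all pairs of coefficients (Sharma et al. 2013). She (2010) studied general penalty matrices in linear regression. The statement for an arbitrary graph in a generalized linear model is Theorem 2 of Viallon et al. (2014), the main result of that paper.

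For the adaptive lasso, selection consistency has a brief explanation (Zou 2006). Each optimality condition involves a single weight, and a diverging weight cannot be balanced by a bounded score. On a graph, several diverging weights enter each condition and may cancel. Viallon et al. (2014) rule out cancellation by summing the conditions over a connected set of vertices on which the estimate is extreme. They do so for null coefficients, according to the sign of the estimate, and again for equal non-null coefficients. Asymptotic normality is obtained separately, by epi-convergence to a criterion that takes infinite values (Geyer 1994). A second approach, used for other penalties or models, shows that an estimator restricted to the true model is a local minimizer of the full criterion (Fan and Li 2001; Ke et al. 2013; Yoshida et al. 2026).

In this work we show that the cancellations need not be examined. The sum of the problematic terms is bounded, so it can be rewritten with bounded coefficients, and comparing the two expressions proves selection consistency. Section 2 describes the estimator, Sect. 3 states the results, and Sect. 4 compares the argument with earlier ones. Complete proofs are in the Appendix.

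## 2 The adaptive generalized fused lasso and its contrasts

### 2.1 Model, loss function and penalty

The responses $Y_1,\dots,Y_n$ are independent. The design matrix $\mathbf Z$ is fixed, with rows $\mathbf z_i^T=(1,\mathbf x_i^T)$, where $\mathbf x_i\in\mathbb R^p$ and $p$ does not depend on $n$. The link is canonical, so that $Y_i$ has density

$$\exp\left(\frac{y\eta_i-b(\eta_i)}{a(\phi)}+c(y,\phi)\right),\qquad \eta_i=\mathbf z_i^T\boldsymbol\beta^*,$$

with $\boldsymbol\beta^*=(\beta_0^*,\dots,\beta_p^*)^T$, $a(\phi)>0$ and $b''>0$. The negative log-likelihood $J$ is convex. Its Hessian is the non-random matrix

$$\mathcal I(\boldsymbol\beta)=\frac1{a(\phi)}\sum_{i=1}^n b''(\mathbf z_i^T\boldsymbol\beta)\,\mathbf z_i\mathbf z_i^T .$$

Let $G=(V,E)$ be a fixed graph on $V=\{1,\dots,p\}$, let $\gamma>0$, and let $\widetilde{\boldsymbol\beta}$ be the maximum likelihood estimator. The adaptive generalized fused lasso estimator $\widehat{\boldsymbol\beta}$ minimizes

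$$Q(\boldsymbol\beta)=J(\boldsymbol\beta)+\lambda_n^{(1)}\sum_{j\in V}\frac{|\beta_j|}{|\widetilde\beta_j|^\gamma}+\lambda_n^{(2)}\sum_{(j,\ell)\in E}\frac{|\beta_j-\beta_\ell|}{|\widetilde\beta_j-\widetilde\beta_\ell|^\gamma}.$$

A null denominator gives an infinite weight, which acts as a constraint, with $\infty\cdot0=0$. Estimators are defined arbitrarily when there is no minimizer, an event whose probability will be shown to vanish.

As in Viallon et al. (2014), $\boldsymbol\beta$ ranges over $\mathbb R^{p+1}$. If the natural parameter is restricted, set $J=+\infty$ outside its domain. Our proofs then apply unchanged, under the usual proviso that for every $r$ the ball $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le r/\sqrt n$ is eventually interior to this domain.

### 2.2 The graph as a set of contrasts

Let $\mathbf e_0,\dots,\mathbf e_p$ be the canonical basis of $\mathbb R^{p+1}$. We call *contrasts* the elements of

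$$\mathcal D=\{\mathbf e_j: j\in V\}\cup\{\mathbf e_j-\mathbf e_\ell:(j,\ell)\in E\}.$$

The criterion then reads

$$Q(\boldsymbol\beta)=J(\boldsymbol\beta)+\sqrt n\sum_{\mathbf d\in\mathcal D}\alpha_{\mathbf d}\,|\mathbf d^T\boldsymbol\beta|, \tag{1}$$

where $\alpha_{\mathbf d}=n^{-1/2}\lambda_n^{(m)}|\mathbf d^T\widetilde{\boldsymbol\beta}|^{-\gamma}$, with $m=1$ for a vertex and $m=2$ for an edge. We write $\mathcal D_0=\{\mathbf d\in\mathcal D:\mathbf d^T\boldsymbol\beta^*=0\}$ for the set of null contrasts.

The sets to be recovered are

$$\mathcal A=\{j\in V:\beta_j^*\ne0\},\qquad \mathcal B=\{(j,\ell)\in E:\beta_j^*=\beta_\ell^*\neq0\}.$$

Their estimates $\mathcal A_n$ and $\mathcal B_n$ are obtained by substituting $\widehat{\boldsymbol\beta}$ for $\boldsymbol\beta^*$. Both estimates are correct as soon as the same contrasts vanish at $\widehat{\boldsymbol\beta}$ and at $\boldsymbol\beta^*$.

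Let $\mathcal A_1,\dots,\mathcal A_{s_0}$ be the connected components of the graph $(\mathcal A,\mathcal B)$, and let $j_s=\min\mathcal A_s$. For $\mathbf u\in\mathbb R^{p+1}$, put $\mathbf u_{\mathcal B}=(u_0,u_{j_1},\dots,u_{j_{s_0}})^T$. Let $\mathbf M$ be the matrix whose columns are $\mathbf e_0$ and the indicator vectors of $\mathcal A_1,\dots,\mathcal A_{s_0}$. A vector is orthogonal to $\mathcal D_0$ exactly when it is null on $V\setminus\mathcal A$ and constant on each $\mathcal A_s$. Therefore

$$\mathbf M^T\mathbf d=\mathbf 0\ \text{ for all }\mathbf d\in\mathcal D_0,\qquad \mathbf u=\mathbf M\mathbf u_{\mathcal B}\ \text{ for all }\mathbf u\perp\mathcal D_0. \tag{2}$$

Nothing else about the graph will be used.

## 3 Theoretical results

Norms are Euclidean for vectors and spectral for matrices. Square roots, either symmetric or Cholesky, satisfy $\mathcal I^{1/2}[\mathcal I^{1/2}]^T=\mathcal I$. Consider the neighborhoods

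$$N_n(\delta)=\{\boldsymbol\beta:\|\mathbf K_n(\boldsymbol\beta)^T(\boldsymbol\beta-\boldsymbol\beta^*)\|\le\delta\}.$$

Viallon et al. (2014) write $\mathbf K_n(\boldsymbol\beta)=\mathcal I(\boldsymbol\beta)^{-1/2}$, whereas the classical choice is $\mathcal I(\boldsymbol\beta^*)^{1/2}$ (Fahrmeir and Kaufmann 1985). Our proof is valid for either choice, and for $\mathcal I(\boldsymbol\beta)^{1/2}$ as well. The two assumptions of Viallon et al. (2014) are the following.

- **AL1** $\mathcal I(\boldsymbol\beta^*)/n\to\mathbf C$, for some positive definite matrix $\mathbf C$.
- **AL2** For every $\delta>0$,
$$\sup_{\boldsymbol\beta\in N_n(\delta)}\left\|\mathcal I(\boldsymbol\beta)^{-1/2}\,\mathcal I(\boldsymbol\beta^*)\,[\mathcal I(\boldsymbol\beta)^{-1/2}]^T-\mathbf I_{p+1}\right\|\to0 .$$

We begin with two standard facts, which we prove so that the argument is complete. Set $\mathbf S_n=-\nabla J(\boldsymbol\beta^*)/\sqrt n$, and define $R_n$ by

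$$J(\boldsymbol\beta^*+\mathbf u/\sqrt n)-J(\boldsymbol\beta^*)=R_n(\mathbf u)-\mathbf u^T\mathbf S_n. \tag{3}$$

The function $R_n$ and its gradient vanish at $\mathbf 0$, and its Hessian is $\mathcal I(\boldsymbol\beta^*+\mathbf u/\sqrt n)/n$. In particular, $R_n$ is not random.

**Proposition 1** *Under* **AL1-2**, *$R_n(\mathbf u)\to\frac12\mathbf u^T\mathbf C\mathbf u$ and $\nabla R_n(\mathbf u)\to\mathbf C\mathbf u$ uniformly on bounded sets, and $\mathbf S_n\to_d\mathcal N(\mathbf 0,\mathbf C)$.*

The second fact is root-$n$ consistency. It is stated for general weights, so that it covers both $\widetilde{\boldsymbol\beta}$ and $\widehat{\boldsymbol\beta}$.

**Theorem 1** *Assume* **AL1-2**. *Let $\alpha_{\mathbf d}\in[0,\infty]$ be any random weights such that $\alpha_{\mathbf d}\to_{\mathbb P}0$ for $\mathbf d\notin\mathcal D_0$. Then criterion (1) has a unique minimizer with probability tending to one, and this minimizer is $\boldsymbol\beta^*+O_{\mathbb P}(n^{-1/2})$.*

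The design of the true submodel is $\mathbf Z_{\mathcal B}=\mathbf Z\mathbf M$, obtained by summing the covariates within each $\mathcal A_s$. Its information matrix is $\mathbf M^T\mathcal I(\boldsymbol\beta^*)\mathbf M$. After division by $n$, this converges to

$$\mathbf C_{\mathcal B}=\mathbf M^T\mathbf C\mathbf M,$$

which is positive definite because $\mathbf M$ has full column rank. We can now state the theorem of Viallon et al. (2014), together with the extension to other initial estimators that they mention after it.

**Theorem 2** *Assume* **AL1-2**, *and let $\lambda_n^{(m)}/\sqrt n\to0$ and $\lambda_n^{(m)}n^{(\gamma-1)/2}\to\infty$ for $m=1,2$. Then*

1. *$\mathbb P(\mathcal A_n=\mathcal A)\to1$ and $\mathbb P(\mathcal B_n=\mathcal B)\to1$;*
2. *$\sqrt n\,(\widehat{\boldsymbol\beta}_{\mathcal B}-\boldsymbol\beta^*_{\mathcal B})\to_d\mathcal N(\mathbf 0_{s_0+1},\mathbf C_{\mathcal B}^{-1})$.*

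*The same conclusions hold for any initial estimator $\widetilde{\boldsymbol\beta}=\boldsymbol\beta^*+O_{\mathbb P}(n^{-\xi})$, with $0<\xi\le1/2$, if the second rate condition is replaced by $\lambda_n^{(m)}n^{\xi\gamma-1/2}\to\infty$.*

The obstacle in part 1 is that the null contrasts may be linearly dependent. This happens along any cycle of equal coefficients, and already for two adjacent null coefficients. The Karush–Kuhn–Tucker (KKT) conditions show that a combination $\mathbf g=\sum_{\mathcal D_0}t_{\mathbf d}\mathbf d$ is bounded in probability, but this does not bound the multipliers $t_{\mathbf d}$. It does bound the coordinates of $\mathbf g$ in a basis extracted from $\mathcal D_0$. The proof consists in computing $\mathbf g^T\widehat{\boldsymbol\beta}$ from both expansions.

## 4 Discussion

Compared with the proof of Viallon et al. (2014), inequality (6) below replaces all the arguments on extreme sets of vertices, and makes no distinction between zeros and fusions or between signs. The order of the two parts is also reversed. Since selection is settled first, normality is a matrix multiplication, and no limit theorem for minimizers is needed.

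The approach through a restricted estimator could also be adapted to Theorem 2, but it has more steps. One has to construct that estimator and derive its limiting distribution, taking into account that the weights of non-null contrasts are small but not zero. One then has to compare the criterion at nearby points with its value at their projections on the true model, as Yoshida et al. (2026) do by averaging over components. Our proof has no auxiliary estimator and no such comparison, because the equation that gives the limiting distribution also gives selection.

The ingredients are classical, and our contribution is their arrangement. The proofs of Proposition 1 and Theorem 1 follow the generating function and convexity arguments of Fahrmeir and Kaufmann (1985), with the null penalty terms discarded as in Fan and Li (2001). Opposing a bounded score to diverging weights is the idea of Zou (2006). Inequality (6) is a form of the exact penalty principle, by which a weight larger than a Lagrange multiplier enforces a constraint (Han and Mangasarian 1979). Working with a general penalty matrix goes back at least to She (2010). Quaini and Trojani (2022) characterize oracle properties of proximal estimators through penalty subgradients, and Hejný et al. (2024) use subdifferentials to study pattern recovery for penalties of order $\sqrt n$. We have not compared our argument line by line with those of She (2010) and Quaini and Trojani (2022), whose settings differ from the present one.

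Finally, the proof gives slightly more than the statement. It applies to any fixed finite set of contrasts, on taking for the columns of $\mathbf M$ a basis of $\mathcal D_0^\perp$ and for $\mathbf u_{\mathcal B}$ the coordinates in this basis. It also uses only two properties of the weights: they tend to zero outside $\mathcal D_0$, and they diverge on some subset of $\mathcal D_0$ with the same span. Within a group of equal non-null coefficients, diverging weights on a spanning tree are therefore enough.

## Appendix

Besides elementary convexity and Slutsky's lemma, we use two textbook results.

- If $\mathbb E\exp(\mathbf u^T\mathbf S_n)\to\exp(\frac12\mathbf u^T\mathbf C\mathbf u)$ for every $\mathbf u$, then $\mathbf S_n\to_d\mathcal N(\mathbf 0,\mathbf C)$ (Curtiss 1942, with the Cramér–Wold device).
- The subdifferential of a finite sum of proper convex functions is the sum of their subdifferentials, provided all but one are polyhedral and these are finite at a common point interior to the domain of the remaining one (Rockafellar 1970, Theorem 23.8). This yields the KKT conditions for (1), infinite weights included.

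### Proof of Proposition 1

Fix $r>0$, put $k=1+\|\mathbf C\|^{1/2}$, and choose $\delta>kr$. By **AL1**, $\mathbf Z$ has full column rank for large $n$. Then $\mathcal I(\boldsymbol\beta)$ is positive definite and $\mathbf K_n$ is continuous. By **AL2** there are $\varepsilon_n\to0$ such that

$$(1-\varepsilon_n)\,\mathcal I(\boldsymbol\beta)\preceq\mathcal I(\boldsymbol\beta^*)\preceq(1+\varepsilon_n)\,\mathcal I(\boldsymbol\beta)\qquad\text{on }N_n(\delta).$$

Hence $\mathcal I(\boldsymbol\beta)/n\to\mathbf C$ uniformly on $N_n(\delta)$. For large $n$ it follows that $\|\mathbf K_n(\boldsymbol\beta)\|\le k\sqrt n$ on $N_n(\delta)$, for each of the three choices of $\mathbf K_n$.

For such $n$, the set $N_n(\delta)$ contains the ball $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le r/\sqrt n$. Otherwise, by continuity, $\|\mathbf K_n(\boldsymbol\beta)^T(\boldsymbol\beta-\boldsymbol\beta^*)\|$ would equal $\delta$ at some point of the ball. That point would belong to $N_n(\delta)$, giving $\delta\le kr$.

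Thus $\nabla^2R_n\to\mathbf C$ uniformly on $\{\|\mathbf u\|\le r\}$, and integrating from $\mathbf 0$ gives the first two claims. By (3), $\exp\{\mathbf u^T\mathbf S_n-R_n(\mathbf u)\}$ is a likelihood ratio between two distributions with the same support, so its expectation is one. Therefore

$$\mathbb E\exp(\mathbf u^T\mathbf S_n)=\exp R_n(\mathbf u)\to\exp\left(\tfrac12\mathbf u^T\mathbf C\mathbf u\right),$$

which gives the third claim. ∎

### Proof of Theorem 1

We work on the event that the weights outside $\mathcal D_0$ are finite, whose probability tends to one. Let $F_n(\mathbf u)=Q(\boldsymbol\beta^*+\mathbf u/\sqrt n)-Q(\boldsymbol\beta^*)$. A null contrast contributes $\alpha_{\mathbf d}|\mathbf d^T\mathbf u|\ge0$ to $F_n$, and any other contrast contributes at least $-\alpha_{\mathbf d}|\mathbf d^T\mathbf u|$. If $\kappa>0$ is the smallest eigenvalue of $\mathbf C$, then (3) and Proposition 1 give, for each fixed $r>0$,

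$$\inf_{\|\mathbf u\|=r}F_n(\mathbf u)\ \ge\ \tfrac12\kappa r^2-r\|\mathbf S_n\|-o_{\mathbb P}(1).$$

Let $\varepsilon>0$. Since $\mathbf S_n=O_{\mathbb P}(1)$, we can choose $r$ so that, for all large $n$, the right-hand side is positive with probability at least $1-\varepsilon$. In that case $F_n$ is positive on all of $\{\|\mathbf u\|\ge r\}$, because it is convex and $F_n(\mathbf 0)=0$. On the ball $\{\|\mathbf u\|\le r\}$ it is lower semicontinuous, and strictly convex where finite. It therefore has a unique global minimizer, whose norm is less than $r$. ∎

### Proof of Theorem 2

Theorem 1 with null weights shows that the maximum likelihood estimator is a case of $\xi=1/2$, so it suffices to treat a general $\xi$.

If $\mathbf d\notin\mathcal D_0$, then $\mathbf d^T\widetilde{\boldsymbol\beta}\to_{\mathbb P}\mathbf d^T\boldsymbol\beta^*\neq0$, so that $\alpha_{\mathbf d}\to_{\mathbb P}0$. If $\mathbf d\in\mathcal D_0$, then $n^\xi\mathbf d^T\widetilde{\boldsymbol\beta}=O_{\mathbb P}(1)$, so that

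$$\alpha_{\mathbf d}=\lambda_n^{(m)}n^{\xi\gamma-1/2}\,|n^\xi\mathbf d^T\widetilde{\boldsymbol\beta}|^{-\gamma}\to_{\mathbb P}\infty .$$

By Theorem 1, $\widehat{\mathbf u}=\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)=O_{\mathbb P}(1)$. With probability tending to one, the KKT conditions provide real numbers $t_{\mathbf d}$ such that

$$\frac{\nabla J(\widehat{\boldsymbol\beta})}{\sqrt n}+\sum_{\mathbf d\in\mathcal D}t_{\mathbf d}\,\mathbf d=\mathbf 0,\qquad |t_{\mathbf d}|\le\alpha_{\mathbf d},\qquad t_{\mathbf d}\,\mathbf d^T\widehat{\boldsymbol\beta}=\alpha_{\mathbf d}\,|\mathbf d^T\widehat{\boldsymbol\beta}|. \tag{4}$$

By (3) and Proposition 1, the gradient term equals $\nabla R_n(\widehat{\mathbf u})-\mathbf S_n=\mathbf C\widehat{\mathbf u}-\mathbf S_n+o_{\mathbb P}(1)$. The terms with $\mathbf d\notin\mathcal D_0$ are $o_{\mathbb P}(1)$. With $\mathbf g=\sum_{\mathbf d\in\mathcal D_0}t_{\mathbf d}\mathbf d$, we obtain

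$$\mathbf C\widehat{\mathbf u}+\mathbf g=\mathbf S_n+o_{\mathbb P}(1). \tag{5}$$

*Selection.* Fix a basis $\mathcal F\subset\mathcal D_0$ of the span of $\mathcal D_0$, and write $\mathbf g=\sum_{\mathbf d\in\mathcal F}q_{\mathbf d}\mathbf d$. By (5), $\mathbf g=O_{\mathbb P}(1)$, so its coordinates $q_{\mathbf d}$ are $O_{\mathbb P}(1)$. The last relation in (4) gives

$$\sum_{\mathbf d\in\mathcal D_0}\alpha_{\mathbf d}\,|\mathbf d^T\widehat{\boldsymbol\beta}|\;=\;\mathbf g^T\widehat{\boldsymbol\beta}\;\le\;\sum_{\mathbf d\in\mathcal F}|q_{\mathbf d}|\,|\mathbf d^T\widehat{\boldsymbol\beta}|. \tag{6}$$

With probability tending to one, $\alpha_{\mathbf d}>|q_{\mathbf d}|$ for all $\mathbf d\in\mathcal F$. Then (6) forces $\mathbf d^T\widehat{\boldsymbol\beta}=0$ for all $\mathbf d\in\mathcal F$, and hence for all $\mathbf d\in\mathcal D_0$. For $\mathbf d\notin\mathcal D_0$, we have $\mathbf d^T\widehat{\boldsymbol\beta}\to_{\mathbb P}\mathbf d^T\boldsymbol\beta^*\ne0$. So, with probability tending to one, the same contrasts vanish at $\widehat{\boldsymbol\beta}$ and at $\boldsymbol\beta^*$. This proves part 1.

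*Normality.* On this event $\widehat{\mathbf u}\perp\mathcal D_0$. By (2), $\widehat{\mathbf u}=\mathbf M\widehat{\mathbf u}_{\mathcal B}$ and $\mathbf M^T\mathbf g=\mathbf 0$. Multiplying (5) by $\mathbf M^T$ therefore gives

$$\mathbf C_{\mathcal B}\,\widehat{\mathbf u}_{\mathcal B}=\mathbf M^T\mathbf S_n+o_{\mathbb P}(1)\to_d\mathcal N(\mathbf 0,\mathbf C_{\mathcal B}).$$

Hence $\widehat{\mathbf u}_{\mathcal B}\to_d\mathcal N(\mathbf 0,\mathbf C_{\mathcal B}^{-1})$, which is part 2. ∎
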